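# Consistent Ranking Functions for Four Points and for Integer Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Melnik, Vardi and Zhang showed that a ranking function on a convex domain has three-point consistency in preference and confidence iff it is monotonic and concave. They left open the form of four-point consistent functions, and their theorem does not cover integer ranks. We treat both questions. On an open convex domain, four-point consistency holds iff the function is a sum of monotonic concave functions of the individual ranks. For integer ranks we characterize four-point consistency exactly, and show that it implies concavity, as well as additivity up to a shift of one rank. Three-point consistency for integer ranks implies concavity only up to a shift. With $n$ rankers and $m\ge \ln n$ rank values, the worst-case shift has order $\log\min\{m,n\}$.

**Keywords:** ranking, consistency, midpoint concavity, additivity, rankboost

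## 1. Rank Combination Problems

In a rank combination problem several rankers order the same instances, and their opinions must be merged into one ordering. The rankers may be search engines ordering documents, or face recognizers ordering a gallery. With $n$ rankers an instance is described by a *rank vector* $y=(y_1,\dots,y_n)$. A *ranking function* $G$ assigns a real number to each rank vector in its domain $D$, and smaller values are better.

When $G$ is learned from data, as in rankboost (Freund et al., 2003), constraints on its shape protect against overfitting. It is therefore useful to know which shapes follow from reasonable requirements on the combiner. The answer depends on $D$. We consider both convex subsets of $\mathbb R^n$ and the lattice $[m]^n$, $[m]=\{1,\dots,m\}$, where actual rank vectors lie.

Throughout, $m,n\ge2$. Vector inequalities, minima and roundings are componentwise, $\mathbf e_j$ is a unit vector, and $\mathbf 1=(1,\dots,1)$. On the lattice, $y\oplus r=\min\{y+r\mathbf 1,m\mathbf 1\}$ is $y$ demoted by $r$ ranks. We call $G$ *additive concave* if $G(y)=\sum_j g_j(y_j)$ with every $g_j$ nondecreasing and concave.

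## 2. Consistency, Concavity and the Rank Lattice

Building on Melnik et al. (2004), Melnik et al. (2007) asked that a combiner become no less confident when the rankers it follows gain confidence and the others lose it. Their Theorem 1 states that on a convex domain this principle, applied to pairs of decisions among three rank vectors, is equivalent to monotonicity and concavity. The theorem is limited in two ways.

The first is that two decisions generally involve four rank vectors. Their Appendix A writes down the four-point constraints but finds no recognizable form for the solutions. Measurement theory derives additive forms from independence conditions (Debreu, 1960; Dyer and Sarin, 1979), and our Theorem 2(c) is close to those results. The four-point constraints, however, are one-sided inequalities, and on the lattice they have nonadditive solutions.

The second is that the lattice is not convex. On discrete sets, concavity along lines is weaker than concavity (Belovs et al., 2020). Blekherman et al. (2022) classify the finite lattice sets on which midpoint convexity and convexity agree, and show that the two also differ for monotonic functions. The phenomenon goes back to the mediated sets of Reznick (1989). Our question is how large the difference can be.

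The closest quantitative results concern functions that are convex up to an additive error (Hyers and Ulam, 1952). For these the distance to convexity has sharp order $\log n$ (Dilworth et al., 1999, 2000), and our upper bound follows that line of argument. Their extremal functions only need to satisfy the midpoint inequalities approximately. Ours must satisfy every lattice midpoint inequality exactly, which calls for a different construction.

In this paper we remove both limitations. Theorems 1 and 2 characterize four-point consistency on convex domains and on the lattice. Theorem 3 determines, up to a constant factor when $m\ge\ln n$, how much concavity three-point consistency provides on the lattice. We then describe the consequences for the weak learners of rankboost.

## 3. Consistency for Pairs of Decision Problems

### 3.1 Committee Example

A committee has two referees and scores each applicant by the better rank, $G(y)=\min\{y_1,y_2\}$. It prefers $(5,2)$ to $(6,4)$ by a margin of 2. It next compares $(1,2)$ with $(2,4)$. The second referee's opinion is unchanged, and the first now makes the same distinction at the top of the list, which shows more confidence. Yet the margin falls to 1. So concavity is not sufficient for consistency over four points.

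Another committee uses three rank values and $G(y)=\min\{(y_1-1)(y_2-1),2\}$, whose table is
$$\begin{pmatrix}0&0&0\\0&1&2\\0&2&2\end{pmatrix}.$$
This function is monotonic, and concave along every row, column and diagonal. By Lemma 2 below it is three-point consistent. But $(2,2)$ is the average of $(1,1)$, $(2,3)$ and $(3,2)$, and $G(2,2)=1<4/3$. So for integer ranks concavity is not necessary for consistency over three points.

### 3.2 Preference and Confidence

Consider a first decision between $y$ and $y'$, won by $y$, and a second between $z$ and $z'$. The following restates Definitions 1 and 2 of Melnik et al. (2007) for one ranker.

**Definition 1. Support of a ranker:** *Write $(r,r')\preceq(s,s')$ if one of the following holds:*

1. *$r<r'$, $s\le r$ and $s'-s\ge r'-r$ (agreement with no less confidence);*
2. *$r>r'$, $s>s'$, $s'\ge r'$ and $s-s'\le r-r'$ (opposition with no more confidence);*
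3. *$r\ge r'$ and $s\le s'$ (a ranker that did not agree does not oppose).*

In every case $s'-s\ge r'-r$. Let $A=\{j:y_j<y'_j\}$ and $B=A^c$, and call $j$ *tied* if $y_j=y'_j$.

**Definition 2. Consistency of a ranking function:** *Let $G$ be nondecreasing, and consider the implication*
$$G(y)<G(y')\ \text{ and }\ (y_j,y'_j)\preceq(z_j,z'_j)\ \text{ for all }j\quad\Longrightarrow\quad G(z')-G(z)\ge G(y')-G(y).\tag{1}$$
*We call $G$*

- *fully consistent if Eq. 1 always holds;*
- *four-point consistent if it holds whenever $z_B\ge y_B$;*
- *weakly four-point consistent if it holds whenever $z_B\ge y_B$ and $z_j=y_j$ for all tied $j$;*
- *three-point consistent if it holds whenever the two decisions share a rank vector.*

The conditions on the ranks in four-point consistency are equivalent to
$$z_A\le y_A,\qquad z_B\ge y_B,\qquad z'-z\ge y'-y.\tag{2}$$
Thus four-point consistency is Eq. 11 of Melnik et al. (2007). The strict inequality printed in the conclusion there has to be read as weak, since the two decisions may coincide. Their three-point definition also requires $G(z)\le G(y)$, which holds automatically in each case of the proof of Lemma 2.

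## 4. Four-Point Consistency

The premise $G(y)<G(y')$ makes the constraints in Eq. 1 nonlinear in $G$. We first extract linear constraints from them.

**Lemma 1:** *Let $G$ be weakly four-point consistent on any domain. If $u_j>v_j$ and $t>0$, then*
$$G(u+t\mathbf e_j)-G(u)\le G(v+t\mathbf e_j)-G(v)\tag{3}$$
*whenever the four points are in the domain.*

**Proof:** Put $\alpha=G(u)-G(v)$ and $\beta=G(u+t\mathbf e_j)-G(v+t\mathbf e_j)$. We need $\beta\le\alpha$. If $\beta>0$, apply Eq. 1 with first decision $(v+t\mathbf e_j,u+t\mathbf e_j)$ and second decision $(v,u)$. If $\alpha<0$, apply it with first decision $(u,v)$ and second decision $(u+t\mathbf e_j,v+t\mathbf e_j)$. Otherwise $\beta\le0\le\alpha$. ∎

### 4.1 Convex Domains

**Theorem 1:** *Let $D$ be convex with nonempty interior, and let $G$ be continuous at any boundary points that belong to $D$. Then $G$ is four-point consistent iff it is additive concave. The same holds for weak four-point consistency and for full consistency. All three statements remain true if Eq. 1 is imposed only on decisions without ties.*

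No regularity of $G$ is assumed when $D$ is open.

**Proof of Necessity:** First let $D$ be open. If $u$ and $v$ differ in every coordinate, the proof of Lemma 1 uses no ties. For general $u,v$ with $u_j>v_j$, choose $w$ near $v$ such that $v_j<w_j<u_j$, both $w$ and $w+t\mathbf e_j$ are in $D$, and $w$ differs from $u$ and from $v$ in every coordinate. Comparing $u$ with $w$ and $w$ with $v$ gives Eq. 3 in general.

Taking $u=v+t\mathbf e_j$ shows that $G$ is midpoint concave on each line parallel to $\mathbf e_j$. It is monotonic there, hence locally bounded, hence concave. So its right derivative $\partial_jG$ is finite, nonnegative and right continuous along the line.

By Eq. 3, $u_j>v_j$ implies $\partial_jG(u)\le\partial_jG(v)$. If $u_j=v_j$, then
$$\partial_jG(u)=\lim_{t\downarrow0}\partial_jG(u+t\mathbf e_j)\le\partial_jG(v),$$
and symmetry gives equality. Hence $\partial_jG(u)=p_j(u_j)$ for a nonnegative nonincreasing function $p_j$. Let $g_j$ be an indefinite integral of $p_j$. Then $G-\sum_jg_j$ is constant on every box in $D$, and therefore on the connected set $D$.

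For general $D$, apply this to the interior and extend each $g_j$ by its limits. Approach a boundary point $y\in D$ along a segment from the interior. By concavity no $g_j$ tends to $+\infty$, and by continuity their sum tends to $G(y)$. So all the limits are finite and the representation holds at $y$.

**Proof of Sufficiency:** If $g$ is nondecreasing and concave, then $(r,r')\preceq(s,s')$ implies $g(s')-g(s)\ge g(r')-g(r)$. In cases 1 and 2 this is because the increment of $g$ over an interval does not decrease when the interval is moved left or lengthened. In case 3 the left side is nonnegative and the right side is nonpositive. Summing over the rankers gives full consistency, which implies the other forms. ∎

### 4.2 Integer Ranks

Write $\Delta_jG(u)=G(u+\mathbf e_j)-G(u)$ when $u_j<m$.

**Theorem 2:** *Let $D=[m]^n$.*

*(a) $G$ is weakly four-point consistent iff there are functions $p_j:[m]\to[0,\infty)$ such that*
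$$G(y')\le G(y)+\sum_jp_j(y_j)(y'_j-y_j)\quad\text{for all }y,y'.\tag{4}$$

*(b) $G$ is four-point consistent iff Eq. 4 holds for some such $p_j$ and*
$$u_j=v_j<m,\ \ G(v)<G(u)\quad\Longrightarrow\quad\Delta_jG(v)\le\Delta_jG(u).\tag{5}$$

*(c) $G$ is fully consistent iff it is additive concave.*

Eq. 4 is the supergradient inequality of a concave function, with the restriction that the slope for ranker $j$ depends only on that ranker's own rank.

**Proof of Necessity:** For (a), let $p_j(r)=\max\{\Delta_jG(u):u_j=r\}$ for $r<m$, and $p_j(m)=0$. Lemma 1 and monotonicity give
$$p_j(u_j+1)\le\Delta_jG(u)\le p_j(u_j).\tag{6}$$
In particular $p_j$ is nonincreasing. Walk from $y$ to $y'$ along a shortest path of unit steps. Each upward step in coordinate $j$ adds at most $p_j(y_j)$, and each downward step subtracts at least $p_j(y_j)$. This proves Eq. 4.

For (b), apply Eq. 1 to $(v,u)$ and $(v+\mathbf e_j,u+\mathbf e_j)$.

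For (c), full consistency allows a tie to move in either direction, so the proof of Lemma 1 also works when $u_j=v_j$. Hence $\Delta_jG(u)=p_j(u_j)$, and $G$ is additive concave.

**Proof of Sufficiency:** Part (c) follows as in Theorem 1. For (a) and (b), apply Eq. 4 to $u$ and $u+\mathbf e_j$ in both orders. This gives Eq. 6, and hence monotonicity and Eq. 3 with $t=1$.

Suppose that $G(y)<G(y')$ and Eq. 2 holds. Move $y$ and $y'$ together by unit steps, downward in $A$ and upward in $B$, until the first vector reaches $z$. The second stays in the lattice, since its $j$-th coordinate stays between $y'_j$ and $z_j$.

By Eq. 3, a step in an untied coordinate does not reduce the margin between the two vectors. Steps in tied coordinates occur only in (b), and by Eq. 5 they do not reduce a positive margin. The second vector ends at $z+y'-y\le z'$, so monotonicity completes the proof. ∎

**Corollary 1:** *A weakly four-point consistent $G$ on $[m]^n$ is the restriction of a nondecreasing concave function. Moreover, there is an additive concave $F$ with*
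$$G(y)\le F(y)\le G(y\oplus1)\quad\text{for all }y.$$

**Proof:** As in the construction of Afriat (1967), the extension is
$$x\mapsto\min_y\Big\{G(y)+\sum_jp_j(y_j)(x_j-y_j)\Big\}.$$
Next let $F(y)=G(m\mathbf 1)-\sum_j\sum_{r>y_j}p_j(r)$. Summing the left inequality of Eq. 6 along a path from $y$ to $m\mathbf 1$ gives $G(y)\le F(y)$. Summing the right inequality from $y\oplus1$ to $m\mathbf 1$ gives $F(y)\le G(y\oplus1)$. ∎

The three classes in Theorem 2 are different. The indicator $G_1=I[y_1\ge2,\,y_2\ge2]$ satisfies Eqs. 4 and 5 and is not additive, so the shift by one rank cannot be removed. For $n=3$, the function $G_1+y_3$ satisfies Eq. 4 but violates Eq. 5 at $v=(1,2,1)$, $u=(1,1,2)$, $j=1$.

## 5. Three-Point Consistency for Integer Ranks

We start by carrying the argument of Melnik et al. (2007) as far as it goes on the lattice.

**Lemma 2:** *For nondecreasing $G$ on $[m]^n$ the following are equivalent:*

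*(i) $G$ is three-point consistent;*

*(ii) $G(w+a)+G(w-a)\le2G(w)$ whenever $w,w\pm a\in[m]^n$;*

*(iii) $G(y)+G(y')\le2G(w)$ whenever $y,y',w\in[m]^n$ and $y+y'\le2w$.*

**Proof:** Assume (i). If $G(w)<G(w+a)$, then Eq. 1 for $(w,w+a)$ and $(w-a,w)$ gives (ii). The case $G(w)<G(w-a)$ is symmetric, and otherwise (ii) is immediate.

Assume (ii) and let $y+y'\le2w$. Set $a_j=y_j-w_j$ if $y_j>w_j$, set $a_j=w_j-y'_j$ if $y'_j>w_j$, and set $a_j=0$ otherwise. Then $w\pm a\in[m]^n$, $y\le w+a$ and $y'\le w-a$, which gives (iii).

Assume (iii) and the premise of Eq. 1, so that $z'-z\ge y'-y$. If $z=y$ then $z'\ge y'$, and if $z'=y'$ then $z\le y$. In both cases monotonicity suffices. If $z'=y$ then $z+y'\le2y$, and (iii) applies. Finally $z=y'$ is impossible, because $A\ne\emptyset$ and $z_A\le y_A<y'_A$. ∎

We measure the failure of concavity in ranks, so that it does not depend on the scale of $G$.

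**Definition 3. Concavity defect:** *The defect of a nondecreasing $G$ on $[m]^n$ is the least integer $r\ge0$ for which some nondecreasing concave $F$ on $[1,m]^n$ satisfies*
$$G(y)\le F(y)\le G(y\oplus r)\quad\text{for all }y\in[m]^n.\tag{7}$$
*Let $R(n,m)$ be the largest defect of a three-point consistent function.*

**Theorem 3:** *For all $m,n\ge2$,*
$$R(n,m)\le\min\Big\{\tfrac12\log_2n+1,\ \ \log_2m+\tfrac12\log_2\ln n+\tfrac52\Big\}.$$
*As $\min\{m,n\}\to\infty$,*
$$R(n,m)\ge\Big(\frac1{4e}-o(1)\Big)\log_2\min\{n,m^{1/4}\},$$
*even among functions with $G(y+\mathbf 1)=G(y)+1$. In particular, $R(n,m)=\Theta(\log\min\{m,n\})$ in this limit whenever $m\ge\ln n$.*

For example, with at most 15 rankers the defect is at most two ranks, however long the lists are.

We will twice use the following *two-point decomposition*. A finitely supported distribution under which a real function $f$ has mean $c$ is a mixture of distributions with at most two atoms, under each of which $f$ has mean $c$. This holds because the vertices of a hyperplane section of a simplex lie on its edges.

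### 5.1 Bounding the Defect

The proof combines the binary expansion trees of Knuth and Yao (1976) with Maurey's sampling argument (Pisier, 1981).

**Proof of the Upper Bound:** Let $\lambda$ be a distribution on $[m]^n$ with mean $x$ and at most $q+1$ atoms, where $q\ge1$. We claim that some $w\in[m]^n$ satisfies
$$w\le x+\big(1+\tfrac12\log_2q\big)\mathbf 1,\qquad G(w)\ge E_\lambda G.\tag{8}$$
Since the lattice is finite, it suffices to prove this for dyadic rational weights and pass to a limit.

Expand each weight in binary, and for each digit 1 in position $t$ place a token of weight $2^{-t}$ at that atom. Process the levels $t\ge1$ from the largest downward. When level $t$ is reached, the number of tokens of weight $2^{-t}$ is even, because the total weight is 1. Pair them, and replace a pair at $y,y'$ by one token of weight $2^{1-t}$ at $\lceil(y+y')/2\rceil$. By Lemma 2(iii) a merge does not reduce the mean of $G$. It raises each coordinate of the mean position by at most $2^{-t}$.

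The number $c_t$ of merges at level $t$ satisfies $c_t\le2^{t-1}$ and $2c_t\le c_{t+1}+q+1$. By induction $c_t\le q$. With $2^a\le q<2^{a+1}$, the total rise is at most
$$\sum_{t\ge1}\min\{\tfrac12,q2^{-t}\}=\tfrac12\big(a+1+q2^{-a}\big)\le1+\tfrac12\log_2q,$$
since $s\le1+\log_2s$ on $[1,2]$. The position of the last token is the required $w$.

Now let $F(x)$ be the maximum of $E_\lambda G$ over distributions on $[m]^n$ with mean at most $x$. This function is nondecreasing and concave, and $F\ge G$ on the lattice. At a lattice point $y$ the linear program has an optimal $\lambda$ with at most $n+1$ atoms. Eq. 8 with $q=n$ gives Eq. 7 with $r=\lfloor1+\frac12\log_2n\rfloor$.

For the second bound, decompose this $\lambda$ into two-point distributions under which $G$ has mean $F(y)$. Draw $s=\lfloor2(m-1)^2\ln n\rfloor+1$ of them independently and average them. By Hoeffding's inequality, the $j$-th coordinate of the resulting mean exceeds $y_j+\frac12$ with probability at most $\exp(-s/(2(m-1)^2))<1/n$. So there is a distribution with at most $2s$ atoms and mean at most $y+\frac12\mathbf 1$, under which $G$ has mean $F(y)$. Apply Eq. 8 with $q=2s-1\le4m^2\ln n$. ∎

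### 5.2 Consistent Functions with a Large Defect

Let $\varepsilon_1,\dots,\varepsilon_T$ be independent fair signs. A *dyadic martingale* has a constant initial value and increments $\varepsilon_ta_t$, where $a_t$ depends only on $\varepsilon_1,\dots,\varepsilon_{t-1}$. Repeated use of midpoint inequalities is described by a dyadic martingale with values in $\mathbb Z^n$.

As in Dilworth et al. (2000), our example is built on a large simplex. We will show that a martingale from its center to its vertices needs many independent directions, and that for a generic simplex these directions cost a fixed fraction of a rank each, on average. This takes two lemmas, proved in Appendix A.

Let $\sigma_r(x)$ be the $\ell_1$ distance from $x\in\mathbb R^k$ to the set of vectors with at most $2^r$ nonzero entries.

**Lemma 3:** *If the increments of a dyadic martingale $U$ in $\mathbb R^k$ span at most $r$ dimensions along each path, then $\sigma_r(U_0)\le E\sigma_0(U_T)$.*

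Fix $0<\eta<1/(2e)$. For a large integer $d$ set
$$k=d2^d,\qquad\rho=k^{-5},\qquad K=kd^3,\qquad N=kK.$$
Call $\delta_1,\dots,\delta_d\in[-1,1]^k$ *separated* if each has Euclidean distance at least $\rho$ from the span of its predecessors. Write $\operatorname{frac}(s)=s-\lfloor s\rfloor$.

**Lemma 4:** *For large $d$ there are $x_1,\dots,x_N\in\mathbb R^k$, with $\|x_j\|_\infty\le d^2k^5$, such that for all separated $\delta_1,\dots,\delta_d$ and all real $\theta_1,\dots,\theta_d$, at most $K$ indices $j$ satisfy*
$$\sum_{s=1}^d\operatorname{frac}\big(\langle x_j,\delta_s\rangle+\theta_s\big)\le\eta d.$$

We also use the inequality of Burkholder (1973, Theorem 3.1): for every real martingale $Z_0,\dots,Z_T$ and every $\lambda>0$,
$$P\Big(\sum_t(Z_t-Z_{t-1})^2>\lambda^2\Big)\le\frac{3E|Z_T|}{\lambda}.\tag{9}$$

**Proof of the Lower Bound:** Let $M=\min\{n,m^{1/4}\}$, and take the largest $d$ with $2N=2d^54^d\le M$. Then $d\sim\frac12\log_2M$ and $m\ge5k^7$. Choose the integer $b=O(d)$ with $k^7\le2^b<2k^7$. Form an $n\times k$ matrix $V$ with three kinds of rows:

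- the $N$ *generic* rows $x_j$ of Lemma 4;
- the *ruler* rows $2^\ell\mathbf e_i$, for $1\le i\le k$ and $0\le\ell\le b$;
- zero rows in the remaining positions, one of which we label $j_0$.

All entries of $V$ are at most $2^b$ in absolute value. On $\mathbb Z^n$ define
$$G_0(y)=\max_i\min_j(y_j-V_{ji}),\qquad G(y)=\sup E\,G_0(Y_T),$$
where the supremum is over all finite dyadic martingales in $\mathbb Z^n$ with $Y_0=y$. This is the usual martingale description of an envelope.

We have $G_0(y)\le G(y)\le y_{j_0}$. Translating martingales shows that $G$ is nondecreasing and that $G(y+\mathbf 1)=G(y)+1$. Joining martingales from $y+a$ and $y-a$ by a first step $\pm a$, with zero steps added to equalize their lengths, shows that $G$ is midpoint concave. By Lemma 2 it is three-point consistent on every translate of $[m]^n$.

Let $\bar u=(1/k,\dots,1/k)$ and $y^\circ=\lceil V\bar u\rceil$. We prove that
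$$G(y^\circ)\le-(\eta-o(1))d.\tag{10}$$
Take any martingale $Y$ from $y^\circ$ in the supremum. We may assume $EG_0(Y_T)\ge-d$, since otherwise it already obeys this bound. All estimates below are uniform in $Y$ and $T$.

Let $i^*$ attain the maximum in $G_0(Y_T)$, and put
$$U_t=E[\mathbf e_{i^*}\mid\varepsilon_1,\dots,\varepsilon_t],\qquad X_t=Y_t-VU_t.$$
Then $G_0(Y_T)=\min_jX_T(j)$. Write the increments of $Y,U,X$ as $\varepsilon_ta_t$, $\varepsilon_t\delta_t$, $\varepsilon_t\xi_t$. Thus $\xi_t=a_t-V\delta_t$ with $a_t\in\mathbb Z^n$. Also $\|\delta_t\|_\infty\le\frac12$, because $U_{t-1}\pm\delta_t$ are probability vectors.

**Step 1: The starting point.** For every $j$ we have $X_0(j)=EX_T(j)\ge-d$. The ruler row $2^b\mathbf e_i$ then gives $U_0(i)\le1/k+(d+1)2^{-b}$. The entries of $U_0-\bar u$ sum to zero, so
$$\|U_0-\bar u\|_1\le4kd\,2^{-b}.$$
Now $X_0=(y^\circ-V\bar u)+V(\bar u-U_0)$. It follows that $X_0(j)\le1+4kd$ for all rows, $X_0(j)\le2$ for generic rows, and $X_0(j_0)=0$.

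**Step 2: Truncated variation.** Let $Q_t=\sum_{s\le t}\min\{\|\delta_s\|_2^2,\rho^2\}$. We show that
$$P(Q_T>k^{-2})=o(1).\tag{11}$$
For a ruler row $j$, equal to $2^\ell\mathbf e_i$, put $Z_t=X_t(j)-X_t(j_0)$. Both $X_T(j)$ and $X_T(j_0)$ are at least $G_0(Y_T)$, so
$$E|Z_T|\le X_0(j)+X_0(j_0)+2d\le5kd.$$
Since $a_t$ is integral, $|Z_t-Z_{t-1}|\ge\operatorname{dist}(2^\ell\delta_t(i),\mathbb Z)$. Apply Eq. 9 with $\lambda=k^3$ to each ruler row. Outside an event of probability at most $15(b+1)d/k=o(1)$,
$$\sum_t\operatorname{dist}(2^\ell\delta_t(i),\mathbb Z)^2\le k^6\quad\text{for all }i,\ell.$$

For $|x|\le\frac12$ we have
$$\min\{x^2,\rho^2\}\le16\rho^2\sum_{\ell=0}^b\operatorname{dist}(2^\ell x,\mathbb Z)^2.$$
To see this, take the largest $\ell\le b$ with $2^\ell|x|\le\frac12$. Either $2^\ell|x|>\frac14$, or $\ell=b$ and $2^\ell|x|\ge|x|/\rho$. Summing over $i$ and $t$ gives $Q_T\le16\rho^2(b+1)k^7\le k^{-2}$ outside the exceptional event. This proves Eq. 11.

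**Step 3: Many directions.** Along each path, *select* time $t$ if fewer than $d$ times have been selected so far and $\delta_t$ has distance at least $\rho$ from the span of the previously selected $\delta_s$. Whether $t$ is selected, and the value of $Q_t$, are determined before $\varepsilon_t$. Let $\Omega$ be the event that $d$ times are selected. We show that $P(\Omega)=1-o(1)$.

Let $\tau$ be the first $t<T$ such that $t+1$ is the $d$-th selected time or $Q_{t+1}>k^{-2}$. If there is no such $t$, let $\tau=T$. Put $\delta'_t=\delta_t$ at selected times. At other times let $\delta'_t$ be the orthogonal projection of $\delta_t$ on the span of the previously selected directions. Then
$$U'_t=U_0+\sum_{s\le\min\{t,\tau\}}\varepsilon_s\delta'_s$$
is a dyadic martingale whose increments span at most $d-1$ dimensions along each path.

For $s\le\tau$ we have $\|\delta_s-\delta'_s\|_2\le\min\{\|\delta_s\|_2,\rho\}$. Orthogonality of martingale increments gives $E\|U_\tau-U'_T\|_2^2\le EQ_\tau\le k^{-2}$, and so $E\|U_\tau-U'_T\|_1\le k^{-1/2}$.

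Each $\sigma_r$ is 1-Lipschitz in $\ell_1$. Also $\sigma_0\le1$ on probability vectors, and $\sigma_0(U_T)=0$. By Step 1 and Lemma 3,
$$1-\frac1{2d}=\sigma_{d-1}(\bar u)\le E\sigma_0(U'_T)+o(1)\le P(\tau<T)+o(1).$$
If $\tau<T$, then $\Omega$ occurs or $Q_T>k^{-2}$. So Eq. 11 gives $P(\Omega)=1-o(1)$.

**Step 4: The cost of the directions.** Let $J_0$ be the set of generic rows. At an unselected time put $J_t=J_{t-1}$. At a selected time, sort $J_{t-1}$ by $\xi_t(j)$, breaking ties by index, and split it into equal lower and upper halves with a median $\theta_t$ between them. Let $J_t$ be the lower half if $\varepsilon_t=1$ and the upper half if $\varepsilon_t=-1$. The halving is possible because $2^d$ divides $N$.

Write $\operatorname{av}_J$ for the average over $j\in J$. At a selected time,
$$\operatorname{av}_{J_t}X_t=\operatorname{av}_{J_t}X_{t-1}+\varepsilon_t\theta_t-\operatorname{av}_{J_t}|\xi_t-\theta_t|.$$
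Given the past, the sum of the first two terms on the right has mean $\operatorname{av}_{J_{t-1}}X_{t-1}$. At an unselected time $\operatorname{av}_{J_t}X_t$ itself has this conditional mean.

The uniform distribution on $J_t$ is a martingale. Hence, under the expectation, $\operatorname{av}_{J_t}|\xi_t-\theta_t|$ can be replaced by $\operatorname{av}_{J_T}|\xi_t-\theta_t|$. Using Step 1,
$$EG_0(Y_T)\le E\operatorname{av}_{J_T}X_T\le2-E\operatorname{av}_{J_T}\sum_{t\text{ selected}}|\xi_t-\theta_t|.\tag{12}$$

For $j\in J_T$ and selected $t$, the choice of halves gives
$$|\xi_t(j)-\theta_t|=\langle x_j,\varepsilon_t\delta_t\rangle+\varepsilon_t\theta_t-\varepsilon_ta_t(j)\ \ge\ \operatorname{frac}\big(\langle x_j,\varepsilon_t\delta_t\rangle+\varepsilon_t\theta_t\big).$$
On $\Omega$ the selected vectors $\varepsilon_t\delta_t$ are separated, and $|J_T|=N2^{-d}=dK$. By Lemma 4, the sum in Eq. 12 exceeds $\eta d$ for all but a fraction $1/d$ of $J_T$. Therefore
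$$EG_0(Y_T)\le2-P(\Omega)(1-1/d)\eta d,$$
which proves Eq. 10.

**Step 5: The defect.** The points $y^i=\lceil V\mathbf e_i\rceil$ have $G(y^i)\ge0$, and their average is at most $y^\circ+\mathbf 1$. Since $m\ge5k^7\ge2^{b+1}+2$, one translate of $[m]^n$ contains all the $y^i$ and $y^\circ+\mathbf 1$. Restrict $G$ to it. If $F$ and $r$ satisfy Eq. 7, then
$$0\le\frac1k\sum_iF(y^i)\le F(y^\circ+\mathbf 1)\le G(y^\circ)+1+r.$$
Hence $r\ge(\eta-o(1))d$. Since $d\sim\frac12\log_2M$ and $\eta<1/(2e)$ was arbitrary, the theorem follows. ∎

## 6. Consequences for Rankboost

The MWGR learners of Melnik et al. (2007) are $h(y)=\min\{\gamma_1y_1,\dots,\gamma_ny_n,1\}$ with positive $\gamma_j$. Their positive combinations are always three-point consistent. Theorem 1 shows when they are four-point consistent.

**Corollary 2:** *On an open box, a combination $H=\sum_tw_th_t$ of MWGR learners with all $w_t>0$ is four-point consistent iff each $h_t$ depends on at most one rank there.*

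**Proof:** Sufficiency is immediate from Theorem 1. For necessity, each learner is monotonic and satisfies $h(\min\{u,v\})=\min\{h(u),h(v)\}$. Hence
$$h(\min\{u,v\})+h(\max\{u,v\})\ge h(u)+h(v).$$
By Theorem 1, $H$ is additive and so satisfies this with equality. Then so does every $h_t$, which means that its mixed differences vanish and it is additive. If $h_t$ depended on two ranks, it would be strictly increasing in both on some smaller open box. But every open box contains an open set on which $h_t$ equals one of its affine pieces, and each piece involves at most one rank. ∎

On $[m]^n$, every additive concave function is a constant plus a nonnegative combination of the $n(m-1)$ learners $\min\{y_j/\theta,1\}$, $\theta=2,\dots,m$. The weight is $\theta$ times the drop in the slope of $g_j$ at $\theta$, with slope zero after $m$. These learners therefore generate exactly the fully consistent functions. By Corollary 1 they also reproduce every four-point consistent function to within one rank.

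## 7. Discussion

The two forms of consistency lead to different regularizers. Three-point consistency permits interactions between rankers. For integer ranks it guarantees concavity only up to a shift, which for long lists grows logarithmically with the number of rankers. Four-point consistency guarantees concavity exactly. It excludes interactions on open convex domains, and confines them to a shift of one rank on the lattice, for any number of rankers.

The example $G_1+y_3$ shows that, on the lattice, four-point consistency is not preserved by sums. Weak four-point consistency and full consistency are preserved, by Theorem 2, so these are the forms suited to boosting.

Two quantitative questions remain. For $m\ge n^4$ we place $R(n,m)/\log_2n$ asymptotically between $1/(4e)$ and $1/2$, but do not determine the constant. We also do not determine the order of $R(n,m)$ when $\log m=o(\log\log n)$.

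## Appendix A.

**Proof of Lemma 3:** A convex combination of two vectors with at most $2^s$ nonzero entries has at most $2^{s+1}$. Thus, for $0\le\lambda\le1$,
$$\sigma_{s+1}(\lambda x+(1-\lambda)x')\le\lambda\sigma_s(x)+(1-\lambda)\sigma_s(x').\tag{13}$$
For a subspace $W$ of dimension at most $r$, define
$$\Phi(x,W)=\inf E\,\sigma_{r-\dim W}(S),$$
where $S$ ranges over finitely supported random vectors in $x+W$ with mean $x$. Mixing distributions shows that $\Phi(\cdot,W)$ is convex on each translate of $W$.

Let $W\subset W'$ with $\dim W'=\dim W+1\le r$, and let $f$ be a linear functional on $W'$ with kernel $W$. Given $S$ admissible for $W'$, decompose its distribution into two-point distributions under which $f(S-x)$ has mean zero, and replace each by a point mass at its mean. The resulting mixture is admissible for $W$, and by Eq. 13 its value is no larger. Hence $\Phi(x,W)\le\Phi(x,W')$.

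Let $W_t$ be the span of the first $t$ increments of $U$. It is determined before $\varepsilon_t$, and its dimension grows by at most one at each step. Therefore
$$\Phi(U_{t-1},W_{t-1})\le\Phi(U_{t-1},W_t)\le E[\Phi(U_t,W_t)\mid\varepsilon_1,\dots,\varepsilon_{t-1}].$$
The lemma follows from $\Phi(U_0,\{0\})=\sigma_r(U_0)$ and $\Phi(U_T,W_T)\le\sigma_0(U_T)$. ∎

**Proof of Lemma 4:** Draw all entries of the $x_j$ independently from the centered normal distribution with standard deviation $d/\rho$. The bound on $\|x_j\|_\infty$ fails for some $j$ with probability at most $2Nke^{-d^2/2}=o(1)$.

Fix a separated tuple and the $\theta_s$. Given the preceding inner products, $\langle x_j,\delta_s\rangle$ is normal with standard deviation at least $d$. A unimodal density $\phi$ satisfies $\sum_{z\in\mathbb Z}\phi(x+z)\le1+2\max\phi$. So each fractional part has conditional density at most $1+1/d$, and the $d$ fractional parts have joint density at most $e$. The probability $q$ that their sum is at most $\eta d+1$ thus satisfies
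$$q\le e\,\frac{(\eta d+1)^d}{d!}\le e\,(e\eta+e/d)^d\le\frac1{2ek}$$
for large $d$, because $e\eta<\frac12$. The probability that this happens for at least $K$ indices $j$ is at most $(eNq/K)^K\le2^{-K}$.

Partition $[-1,1]^{kd}$ into cubes of side $k^{-8}$, and choose one separated tuple from each cube that contains any. Restrict each $\theta_s$ to the multiples of $1/(3d)$ modulo 1. This leaves at most $(2k^8)^{kd}(3d)^d=2^{O(kd^2)}$ choices. Since $K=kd^3$, a union bound gives vectors $x_j$ that obey the norm bound and for which, in every such choice, fewer than $K$ indices have sum at most $\eta d+1$.

Now take any separated tuple $(\delta_s)$ and any $(\theta_s)$. Let $(\tilde\delta_s)$ be the chosen tuple in the same cube, so that $|\langle x_j,\tilde\delta_s-\delta_s\rangle|\le d^2k^{-2}\le1/(3d)$. Choose multiples $\tilde\theta_s$ of $1/(3d)$ with $1/(3d)\le\tilde\theta_s-\theta_s\le2/(3d)$. Passing to $(\tilde\delta_s,\tilde\theta_s)$ increases each argument of $\operatorname{frac}$ by an amount in $[0,1/d]$, and so increases the sum of fractional parts by at most 1. Every index counted in the lemma is therefore among the fewer than $K$ indices for $(\tilde\delta_s,\tilde\theta_s)$. ∎
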